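# The price of an unknown index for uniform conditional density estimation in the single functional index model under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We study how accurately the conditional density of a right-censored response can be estimated, uniformly in time and in the curve, when the functional index is unknown. The sample is i.i.d., the censoring is independent, the curves are bounded, and the index ranges over a finite-dimensional sphere. The link has smoothness $b_1$ in the index and $b_2$ in time. All index densities are bounded above, and the true one is bounded below on the region of interest, whose probability is also bounded below. With a known index, the rate is $(\log n/n)^{1/(2+1/b_2+s/b_1)}$ with $s=1$. With an unknown index, we prove that the optimal almost complete rate has $s=5$ when $b_1\ge2$. When $1<b_1<2$ it has $s=3+2/(b_1-1)$, up to a logarithmic factor. When $b_1=1$ the minimax error lies between two negative powers of $\log n$, and when $b_1<1$ the target is not identifiable. If two-dimensional projections have bounded densities and $b_1\ge1/2$, the value $s=1$ is recovered. We apply the results to the conditional mode, and extend the polynomial upper bounds, up to logarithms, to some infinite-dimensional index sets.

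**Key-Words:**

- *Conditional density; Conditional mode; Functional single index; Minimax rate; Random censorship; Small ball probability.*

**AMS Subject Classification:**

- 62G07, 62C20, 62N02, 62R10.

## 1. Introduction

Nonparametric estimation given a curve is slow, because a small ball of curves contains very few observations (Ferraty and Vieu [12]). The single functional index model of Ferraty *et al.* [11] avoids this by letting the curve $X$ act through one projection $\langle X,\theta_0\rangle$. Balls are replaced by slabs, and the assumptions on the design become one-dimensional. Attaoui *et al.* [2] estimated the conditional density in this model, and Aït-Saïdi *et al.* [1] studied the choice of the index by cross-validation.

Kadiri *et al.* [16] considered censored responses. Their hypothesis (A1) says that the slabs of width $h$ centred in the region of interest have comparable probabilities $\phi(h)$, for all candidate indices. They state a rate for a kernel estimator that is uniform in time, in the curve and in the index. When $\phi(h)=h$ and the covering numbers are polynomial, it is the rate for a scalar covariate. The purpose of uniformity in the index is to prepare for the case where $\theta_0$ is unknown. However, such a theorem estimates a different function for each index. It leaves open whether the true conditional density can be recovered uniformly, and at what rate.

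Related results suggest that an unknown index should cost nothing. Gaïffas and Lecué [13] obtained the one-dimensional regression rate in $L^2(P_X)$. Goldenshluger and Lepski [14] treated losses including the uniform one in Gaussian white noise. Lepski and Serdyukova [18] treated random planar designs with a joint density bounded away from zero. Maillard [19] obtained the one-dimensional uniform rate for single-index densities. Under censoring, Bouaziz and Lopez [5] estimated a finite-dimensional index at the parametric rate, under identifiability and regularity conditions.

We show that under one-dimensional small ball conditions the unknown index has a large cost, and we compute it. Put

$$\nu(s)=\Big(2+\frac1{b_2}+\frac{s}{b_1}\Big)^{-1},\qquad r_n(s)=\Big(\frac{\log n}{n}\Big)^{\nu(s)} .$$

This is the usual uniform rate for a covariate of dimension $s$. Under the hypotheses of Section 2.1, with the index in a finite-dimensional sphere, the optimal almost complete rates are as follows.

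| Projections with bounded densities | Smoothness | Rate |
|---|---|---|
| one-dimensional | $b_1\ge2$ | $r_n(5)$ |
| one-dimensional | $1<b_1<2$ | $r_n\big(3+\frac{2}{b_1-1}\big)$, up to a power of $\log n$ |
| one-dimensional | $b_1=1$ | between $(\log n)^{-3}$ and $\log\log n/\log n$ |
| one-dimensional | $b_1<1$ | not identifiable |
| two-dimensional | $b_1\ge1/2$ | $r_n(1)$ |

The lower bounds in the first three rows use designs that satisfy (A1) for every candidate index. Thus even one unknown angle can cost four extra dimensions. The last row shows that an upper bound on bivariate densities removes this cost, with no lower bound on any joint density. The logarithmic gaps in the second and third rows remain open.

The main tool is an inequality showing that two ridge functions which differ at one point must differ on a quantified part of the design. Several supporting ideas come from earlier work. Passing from such an inequality to an estimator through tests between convex sets follows Donoho and Liu [9], Cai and Low [7], and Juditsky and Nemirovski [15]. That a rectifiable curve can be covered by strips of small total width is known in harmonic analysis (Carbery *et al.* [8]). We also use averaging over directions as in Kaufman [17], and a moment computation modelled on local nondeterminism (Berman [3]).

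Section 2 gives the hypotheses, the inequality and the estimator. Section 3 gives the upper bounds and Section 4 the lower bounds. The technical lemmas are proved in Section 5.

### 1.1. The functional nonparametric framework

Let $X$ take values in a separable Hilbert space $\mathcal H$. Let $T\ge0$ be a lifetime and $C$ a censoring time. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=\mathbf 1_{T\le C}$. The conditional density of $T$ is

$$f(t\mid x)=g(t,\langle x,\theta_0\rangle).$$

The link $g$ is unknown, and $\theta_0$ is an unknown element of a given set $\Theta$ of unit vectors. We write $\bar G$ for the survival function of $C$ and $\bar G_n$ for its Kaplan–Meier estimator.

Fix $\tau>0$ and a nondegenerate compact interval $\mathcal S_{\mathbb R}\subset(0,\tau)$. Let $\mathcal S_{\mathcal H}$ be the closed unit ball of $\mathcal H$. The loss is

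$$\|\widehat f-f\|_{\mathcal S}=\sup_{x\in\mathcal S_{\mathcal H}}\ \sup_{t\in\mathcal S_{\mathbb R}}|\widehat f(t\mid x)-f(t\mid x)| .$$

We write $W_n=\mathcal O_{a.co.}(r_n)$ *over a class* $\mathcal P$ if $\sum_n\sup_{\mathcal P}\mathbb P(W_n>Ar_n)<\infty$ for some $A$. Optimality always refers to this uniform notion.

For $b>0$, let $k$ be the largest integer strictly below $b$. Then $[F]_b$ is the $(b-k)$-Hölder seminorm of the derivatives of order $k$, and $\|F\|_b$ is the maximum of $[F]_b$ and the sup norms of the derivatives of orders $0,\dots,k$. Thus $b=1$ means Lipschitz. Put

$$\bar b=\min(b,2),\qquad b^*=\frac{\bar b}{\bar b-1}\quad(b>1).$$

For $b_1>1$, let $s_*=1+2b_1^*$. This equals $5$ if $b_1\ge2$ and $3+2/(b_1-1)$ otherwise. In inequalities, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Asymptotic study

### 2.1. Hypotheses

Fix $L\ge2$.

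**(H1)** $\|X\|\le L$ almost surely and $\mathbb P(X\in\mathcal S_{\mathcal H})\ge1/L$. The density of $\langle X,\theta_0\rangle$ is at least $1/L$ on $[-1,1]$.

**(H2)** On $[0,\tau]\times\mathbb R$, the link belongs to the set $\mathcal G$ of functions satisfying $\|g(t,\cdot)\|_{b_1}\le L$ and $\|g(\cdot,u)\|_{b_2}\le L$ for all $t,u$.

**(H3)** $C$ is independent of $(X,T)$, $\bar G$ is continuous, and $\mathbb P(Y>\tau)\ge1/L$.

**(H4)** $\Theta$ has a $1/n$-net $\Theta_n\subset\Theta$ of cardinality $d_n\le n^L$, for $n\ge2$.

**(D1)** For every unit vector $e$ in the span of two elements of $\Theta$, the variable $\langle X,e\rangle$ has a density bounded by $L$.

**(D2)** The orthogonal projection of $X$ on every plane spanned by two elements of $\Theta$ has a density bounded by $L$.

Let $\mathcal P_1$ be the class of models satisfying (H1)–(H4) and (D1). Let $\mathcal P_2\subset\mathcal P_1$ consist of those that also satisfy (D2). Let $\mathcal P_1^*\subset\mathcal P_1$ consist of those for which the density lower bound in (H1) holds for every $\theta\in\Theta$.

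**• Comments on the hypotheses**

Members of $\mathcal P_1^*$ satisfy (A1) of [16] with $\phi(h)=h$ for $h\le1$. Smoothness is required only of the true link. Unlike [16], we impose none on the conditional densities given a wrong index.

Hypothesis (D1) bounds slabs everywhere, including those that miss $\mathcal S_{\mathcal H}$. Some such bound is needed. In the plane, mix the uniform laws on the circle of radius $2$ and on the disc of radius $1/2$. Then (A1) holds on the unit disc in all directions. But if $\chi$ is a smooth bump supported in $(1/4,1)$, the functions $\chi(u^2)$ and $\chi(4-v^2)$ agree almost surely and differ in the unit disc.

### 2.2. A separation inequality

Let $\mu$ be a probability measure on a Euclidean plane, let $\theta,\theta'$ be unit vectors, and write $u=\langle x,\theta\rangle$ and $v=\langle x,\theta'\rangle$. The width of a set is the least width of a strip containing it. Given $\gamma>0$ and $a\in\{0,1\}$, consider the following conditions.

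**(M1)** $\mu$ is supported in the disc of radius $L$, and $\mu(|u|\le1,|v|\le1)\ge1/L$.

**(M2)** Both $\mu(u\in I)$ and $\mu(v\in I)$ are at least $|I|/L$, for every interval $I\subset[-1,1]$ with $|I|\ge\gamma$.

**(M3)** If $\theta'\ne\pm\theta$, every intersection $\Pi$ of at most three strips satisfies

$$\mu(\Pi)\le L(\operatorname{width}\Pi+\gamma)\quad\text{if }a=0,\qquad \mu(\Pi)\le L(\operatorname{area}\Pi+\gamma)\quad\text{if }a=1 .$$

**Proposition 2.1.** *Assume (M1)–(M3). Let $D=\varphi(u)-\psi(v)$ with $\|\varphi\|_b,\|\psi\|_b\le L$. Suppose that $|D(x_0)|\ge\varepsilon$ for some $\|x_0\|\le1$ and $0<\varepsilon\le1/2$, and put $w=\varepsilon^{1/b}$. Then*

$$\mu(|D|\ge\eta)\ge\pi \tag{2.1}$$

*in each of the following cases.*

*(i) $a=0$, $b>1$, $\gamma\le cw^{1+b^*}$, with $\eta=c\varepsilon w^{b^*}$ and $\pi=cw$.*

*(ii) $a=1$, $b>0$, $\gamma\le cw^2$, with $\eta=c\varepsilon$ and $\pi=cw$.*

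*(iii) $a=0$, $b=1$, $\gamma\le\eta$, with $\eta=\varepsilon^{C/\varepsilon}$ and $\pi=c\eta$.*

*The constants $C$ and $1/c$ are bounded by powers of $L$ whose exponents depend only on $b$.*

**Proof of Proposition 2.1:** Replacing $(\theta',\psi)$ by $(-\theta',\psi(-\cdot))$ if necessary, assume that $\alpha=\|\theta-\theta'\|\le\sqrt2$. On the support of $\mu$ we have $|u-v|\le L\alpha$. Lemma 2.1 below treats the case $\alpha\le c_1w$.

Suppose that $\alpha>c_1w$. Let $u_0,v_0$ be the values of $u,v$ at $x_0$, and put

$$I=[u_0-3L\alpha,\ u_0+3L\alpha]\cap[-1,1].$$

This interval contains $u_0$ and $v_0$, and $\alpha\le\min(2,3L\alpha)\le|I|\le6L\alpha$. If $\varphi$ or $\psi$ has oscillation at least $\varepsilon/4$ on $I$, we apply Lemma 2.2 or Lemma 2.3, exchanging the two functions if needed.

Otherwise $|D|\ge\varepsilon/2$ on $\{u\in I,v\in I\}$. If $I=[-1,1]$, this set has mass at least $1/L$. If not, then $|I|\ge3L\alpha$, so the set contains every point of the support with $u$ in the middle third of $I$. Its mass is then at least $\alpha>c_1w$. Both conclusions imply (2.1). □

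**Lemma 2.1.** *There is $c_1\in(0,1)$ such that Proposition 2.1 holds when $\alpha\le c_1w$.*

**Lemma 2.2.** *Let $c_1w<\alpha\le\sqrt2$. Suppose that $\varphi$ has oscillation $A\ge\varepsilon/4$ on an interval $I\subset[-1,1]$ with $\alpha\le|I|\le6L\alpha$. Then (2.1) holds in cases (i) and (ii).*

**Lemma 2.3.** *Under the same conditions, (2.1) holds in case (iii).*

### 2.3. The estimator

Let $H$ be a bounded kernel supported in $[-1,1]$, with integral one and vanishing moments of all positive integer orders below $b_2$. Put $L_1=4L\int|H|$, $\ell_n=\log(nd_n)$ and $\gamma_n=C_0\ell_n/n$, where $C_0$ is a large constant.

Given a target accuracy $\varepsilon$, let $h=\varepsilon^{1/b_2}$. Let $\eta$ and $\pi$ be the values in the relevant case of Proposition 2.1, with $b=b_1$ and with $L_1$ in place of $L$. Define

$$Z_i(t)=\frac{\delta_i}{h\,\bar G_n(Y_i)}H\Big(\frac{t-Y_i}{h}\Big),\qquad g_h(t,u)=\int H(z)\,g(t-hz,u)\,dz ,$$

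with $Z_i(t)=0$ if the denominator vanishes. Let $\mathcal T_n$ and $\mathcal U_n$ be $1/n$-nets of $\mathcal S_{\mathbb R}$ and $[-1,1]$, each of size $\mathcal O(n)$.

*Step 1: admissible indices.* Let $\widehat\Theta$ consist of those $\theta\in\Theta_n$ for which every interval $I\subset[-1,1]$ with $|I|\ge\gamma_n$ contains at least $n|I|/L_1$ of the values $\langle X_i,\theta\rangle$.

*Step 2: weights.* For $(\theta,\theta',u,u')\in\widehat\Theta^2\times\mathcal U_n^2$, consider the convex set

$$\mathcal D=\Big\{\big(\varphi(\langle X_i,\theta\rangle)-\psi(\langle X_i,\theta'\rangle)\big)_{i\le n}:\ \|\varphi\|_{b_1},\|\psi\|_{b_1}\le L_1,\ \ \varphi(u)-\psi(u')\ge2\varepsilon\Big\}.$$

If it is nonempty, take the maximizer of least Euclidean norm of $\kappa\mapsto\inf_{D\in\mathcal D}\kappa\cdot D$ over

$$\mathcal B=\{\kappa\in\mathbb R^n:\ \textstyle\sum_i|\kappa_i|\le1,\ \max_i|\kappa_i|\le1/(n\pi)\}.$$

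Let $\mathcal K$ be the set of these vectors. It depends only on the curves and has at most $Cn^2d_n^2$ elements.

*Step 3: fit.* Let $(\widehat\theta,\widehat g)\in\widehat\Theta\times\mathcal G$ minimize, to within $1/n$,

$$\mathcal R_n(\theta,g)=\max_{t\in\mathcal T_n}\max_{\kappa\in\mathcal K}\Big|\sum_{i=1}^n\kappa_i\big\{Z_i(t)-g_h(t,\langle X_i,\theta\rangle)\big\}\Big| .$$

A measurable choice is obtained from a countable subset of $\mathcal G$ that is dense for locally uniform convergence. Put

$$\widehat f(t\mid x)=\widehat g(t,\langle x,\widehat\theta\rangle),$$

or $\widehat f=0$ if $\widehat\Theta$ is empty. The estimator uses $L,b_1,b_2$, but neither the law of $X$ nor that of $C$. We make no claim about its computational cost.

## 3. Uniform almost complete convergence and rate of convergence

**Theorem 3.1.** *With $\varepsilon$ a sufficiently large multiple of $\varepsilon_n$, we have*

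$$\|\widehat f-f\|_{\mathcal S}=\mathcal O_{a.co.}(\varepsilon_n)$$

*in each of the following cases.*

*(i) Over $\mathcal P_1$, if $b_1>1$ and $\varepsilon_n=r_n(s_*)$.*

*(ii) Over $\mathcal P_2$, if $b_1\ge1/2$ and $\varepsilon_n=r_n(1)$.*

*(iii) Over $\mathcal P_1$, if $b_1=1$ and $\varepsilon_n=\log\log n/\log n$.*

The proof uses two lemmas. Let $\theta_*\in\Theta_n$ be within $1/n$ of $\theta_0$.

**Lemma 3.1.** *Over $\mathcal P_1$, the following holds with probability at least $1-Cn^{-2}$. We have $\theta_*\in\widehat\Theta$. For all $\theta,\theta'\in\widehat\Theta$, the empirical law of the curves, projected on a plane containing $\theta,\theta'$, satisfies (M1)–(M3) with constants $L_1,\gamma_n$ and $a=0$. Over $\mathcal P_2$ the same holds with $a=1$.*

**Lemma 3.2.** *Assume (H1)–(H4), $b_1\ge1/2$, $n\pi h\ge\ell_n$, and that $h$ is small enough. With probability at least $1-Cn^{-2}$, the true link satisfies*

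$$\mathcal R_n(\theta_*,g)\le C\sqrt{\ell_n/(n\pi h)} .$$

**Proof of Theorem 3.1:** Put $w=\varepsilon^{1/b_1}$. Up to constants, $\pi h\eta^2$ equals $\varepsilon^{1/\nu(s_*)}$ in case (i) and $\varepsilon^{1/\nu(1)}$ in case (ii). In case (iii), $\eta\ge n^{-1/4}$ and $h$ is at least a negative power of $\log n$. So in all cases $n\pi h\eta^2/\ell_n$ can be made larger than any given constant. On the events of the two lemmas, for large $n$,

$$\mathcal R_n(\widehat\theta,\widehat g)+\mathcal R_n(\theta_*,g)\le2\mathcal R_n(\theta_*,g)+1/n<\eta. \tag{3.1}$$

Also $\gamma_n\le C\pi h\eta^2$ and $h\to0$, so the condition on $\gamma$ in Proposition 2.1 holds. In case (ii) this uses $w\varepsilon^2\le w^2$, which follows from $b_1\ge1/2$.

Suppose that, for some $t\in\mathcal T_n$ and $x\in\mathcal S_{\mathcal H}$,

$$\widehat g_h(t,\langle x,\widehat\theta\rangle)-g_h(t,\langle x,\theta_*\rangle)\ge3\varepsilon. \tag{3.2}$$

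Round $\langle x,\widehat\theta\rangle$ and $\langle x,\theta_*\rangle$ to $u,u'\in\mathcal U_n$, and consider the set $\mathcal D$ of $(\widehat\theta,\theta_*,u,u')$. Rounding changes $\varphi(u)-\psi(u')$ by at most $2L_1n^{-1/2}\le\varepsilon$. This has two consequences.

First, the vector $D^0$ with coordinates $\widehat g_h(t,\langle X_i,\widehat\theta\rangle)-g_h(t,\langle X_i,\theta_*\rangle)$ belongs to $\mathcal D$.

Second, every $D\in\mathcal D$ comes from a function whose value at $x$ is at least $\varepsilon$. By Proposition 2.1, at least $n\pi$ of its coordinates have modulus at least $\eta$. Equal weights with the right signs on these coordinates give $\max_{\kappa\in\mathcal B}\kappa\cdot D\ge\eta$.

The sets $\mathcal B$ and $\mathcal D$ are convex, and $\mathcal B$ is compact. By the minimax theorem, the vector chosen in Step 2 satisfies $\kappa\cdot D\ge\eta$ for all $D\in\mathcal D$. For $D=D^0$ this contradicts (3.1).

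So (3.2) is impossible. The same is true of the inequality with the two fits exchanged. It remains to add the smoothing bias $Ch^{b_2}=C\varepsilon$ and the errors due to the nets in $t$ and $\theta$, which are $\mathcal O(\varepsilon)$. □

We now turn to the conditional mode. Fix $j\ge2$ and assume the following.

**(H5)** For every $x\in\mathcal S_{\mathcal H}$ there is $M(x)\in\mathcal S_{\mathbb R}$ such that $f(M(x)\mid x)-f(t\mid x)\ge|t-M(x)|^j/L$ for all $t\in\mathcal S_{\mathbb R}$.

Let $\widehat M(x)$ be the smallest maximizer of $\widehat f(\cdot\mid x)$ on $\mathcal S_{\mathbb R}$.

**Corollary 3.1.** *Let $b_2>1$. In each case of Theorem 3.1, over the models that also satisfy (H5),*

$$\sup_{x\in\mathcal S_{\mathcal H}}|\widehat M(x)-M(x)|^{j-1}=\mathcal O_{a.co.}\big(\varepsilon_n^{1-1/b_2}\big).$$

**Proof of Corollary 3.1:** Put $F=\widehat f(\cdot\mid x)-f(\cdot\mid x)$. On the event used above, $|F|\le C\varepsilon_n$ on $\mathcal S_{\mathbb R}$, and $\|F\|_{b_2}\le2L$. Interpolation gives $|F'|\le C\varepsilon_n^{1-1/b_2}$ there. By (H5) and the definition of $\widehat M$,

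$$|\widehat M-M|^j/L\le F(\widehat M)-F(M)\le C\varepsilon_n^{1-1/b_2}|\widehat M-M|. \qquad\square$$

For infinite-dimensional index sets, directions must be measured on the scale of the design. Let $|\cdot|_*$ be a Hilbertian norm on the span of $\Theta$, and assume $|\theta|_*=1$ on $\Theta$ instead of $\|\theta\|=1$. On each plane in this span, represent a curve $x$ by the vector that corresponds, for $|\cdot|_*$, to the functional $e\mapsto\langle x,e\rangle$. Read (D1) and (D2) in this geometry. Take for $\mathcal S_{\mathcal H}$ the set of $x$ with $\|x\|\le L$ and $|\langle x,e\rangle|\le|e|_*$ for all $e$ in the span.

**Theorem 3.2.** *In this setting, keep (H2), (H3) and the density lower bound in (H1). Replace (H4) by $\log d_n\le(\log n)^L$ for large $n$, the net being taken in the norm of $\mathcal H$. Replace the rest of (H1) by*

$$\mathbb Ee^{\|X\|/L}\le2,\qquad \mathbb Ee^{\langle X,e\rangle^2/L^2}\le2,\qquad \mathbb P\big(|\langle X,\theta\rangle|\le1,\ |\langle X,\theta'\rangle|\le1\big)\ge1/L$$

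*for all $|e|_*=1$ and $\theta,\theta'\in\Theta$. Then, after retuning, parts (i) and (ii) of Theorem 3.1 hold with the rates multiplied by a power of $\log n$.*

For example, a centred Gaussian curve satisfies these design conditions and (D2), for large $L$, when $|e|_*^2=\operatorname{Var}\langle X,e\rangle$ defines the norm.

**Proof of Theorem 3.2:** By a union bound, the following holds with probability $1-Cn^{-2}$: $\max_i\|X_i\|\le C\log n$, and every sample curve has norm at most $C\sqrt{\ell_n}$ in every plane spanned by two net points.

Take $L_1=C\sqrt{\ell_n}$. The proofs of Lemmas 3.1 and 3.2 apply with the net error $L/n$ replaced by $C\log n/n$. The second part of (M1) now follows from the assumed joint probability. The constants in Proposition 2.1 are powers of $L_1$. Hence (3.1) holds after multiplying $\varepsilon$ by a power of $\log n$. The conditions on $\gamma_n$ and on rounding still hold, since they held with a margin of a power of $n$. The rest of the proof is unchanged. □

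## 4. Lower bounds

**Theorem 4.1.** *Let $\Theta$ be the unit sphere of a subspace $\mathcal E\subset\mathcal H$ of dimension $2\le d<\infty$. Let $L$ be large enough in terms of $d,b_1,b_2,\tau$ and $\mathcal S_{\mathbb R}$. For all large $n$, all $\lambda\in[1,\log n]$ and every estimator $\widetilde f$,*

$$\sup_{\mathcal P}\ \mathbb P\big(\|\widetilde f-f\|_{\mathcal S}\ge c\,\underline\varepsilon_n\big)\ge\tfrac14e^{-\lambda}$$

*in each of the following cases.*

*(i) $\mathcal P=\mathcal P_1^*$, $b_1\ge2$, and $\underline\varepsilon_n=(\lambda/n)^{\nu(5)}$.*

*(ii) $\mathcal P=\mathcal P_1^*$, $1<b_1<2$, and $\underline\varepsilon_n=\big(\lambda n^{-1}(\log n)^{-2b_1^*}\big)^{\nu(s_*)}$.*

*(iii) $\mathcal P=\mathcal P_1^*$, $b_1=1$, and $\underline\varepsilon_n=(\log n)^{-3}$.*

*(iv) $\mathcal P=\mathcal P_1$, $b_1<1$, and $\underline\varepsilon_n=1$. Here two models with different targets give the same law to the observations.*

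*(v) $\mathcal P=\mathcal P_2$ and $\underline\varepsilon_n=(\lambda/n)^{\nu(1)}$.*

*If $b_2\ge2$, the same bounds hold for the uniform error of any mode estimator, with $\underline\varepsilon_n^{\,1-1/b_2}$ in place of $\underline\varepsilon_n$, over the models that satisfy (H5) with $j=2$.*

For $\lambda=\log n$ the probabilities are not summable. So Theorem 3.1(i) for $b_1\ge2$ and Theorem 3.1(ii) are optimal, logarithm included. In these two cases, Corollary 3.1 is also optimal when $j=2$ and $b_2\ge2$. The choice $\lambda=1$ gives lower bounds in probability.

The constructions are contained in three lemmas. Put

$$N_b(\Delta)=\begin{cases}\Delta^{-1/2},&b\ge2,\\ \Delta^{-1/b^*}\log(1/\Delta),&1<b<2,\\ \log^3(1/\Delta),&b=1.\end{cases}$$

**Lemma 4.1.** *Let $b\ge1$ and let $\Delta>0$ be small. There is a $2$-Lipschitz function $\zeta:[0,1]\to[-1,1]$ with $\|\zeta\|_b\le C$ such that, for every affine $l$ with slope in $[-50,50]$,*

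$$|\{s\in[0,1]:|\zeta(s)-l(s)|\le\Delta\}|\le C\Delta N_b(\Delta).$$

**Lemma 4.2.** *Let $b\ge1$, let $1/w$ be a large integer, and let $\Delta$ be small with $N_b(\Delta)\le C/w$. There is a random vector $(U,V)$ of norm at most $7$, with probability at least $c$ in the disc of radius $1/2$, whose projection on every unit vector has a density at most $C$ on $\mathbb R$ and at least $c$ on $[-2,2]$. There are also functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that*

$$\|w^b\chi_k\|_b\le C,\qquad \chi_1(0)=1,\qquad\chi_2(0)=0,\qquad \mathbb E\big(\chi_1(U)-\chi_2(V)\big)^2\le Cw\Delta^2 .$$

**Lemma 4.3.** *Let $0<b<1$. There is a bounded random vector $(U,V)$, with positive probability in the disc of radius $1/2$, whose projections on unit vectors have uniformly bounded densities. The densities of $U$ and $V$ are bounded below on $[-1,1]$. There are $b$-Hölder functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ with $\chi_1(1)=1$, $\chi_2(0)=0$, and $\chi_1(U)=\chi_2(V)$ almost surely.*

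**Proof of Theorem 4.1:** *The design.* Let $e_1,e_2\in\mathcal E$ be orthonormal. In cases (i)–(iv), put $X=Ue_1+Ve_2+Z$. Here $(U,V)$ comes from Lemma 4.2 in cases (i)–(iii) and from Lemma 4.3 in case (iv). The vector $Z$ is independent of $(U,V)$ and uniform on the ball of radius $3$ in $\mathcal E\cap\{e_1,e_2\}^\perp$, with $Z=0$ if $d=2$.

A unit projection of $X$ is a combination of independent unit projections of $(U,V)$ and of $Z$. One of the two coefficients has modulus at least $1/\sqrt2$. Conditioning on the other term gives (D1). In cases (i)–(iii), that other term has modulus at most $0.4$ with probability at least $c$. Since $1.4\sqrt2<2$, the density is bounded below on $[-1,1]$ in every direction. Also $\mathbb P(\|X\|\le1)\ge c$.

*The links.* Fix $t_0$ in the interior of $\mathcal S_{\mathbb R}$. Let $f_0$ be a density with positive mass beyond $\tau$ which, on $[0,\tau]$, is smooth and positive with $f_0''<0$ and $f_0'(t_0)=0$. Let $\omega$ be smooth and supported in $(-1,1)$, with $\int\omega=0$ and $\omega(0)\omega'(0)\ne0$. For small $\varepsilon$ and $h=\varepsilon^{1/b_2}$, model $k\in\{1,2\}$ has index $e_k$ and link

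$$g_k(t,u)=f_0(t)+c_0\,\varepsilon\,\omega\Big(\frac{t-t_0}{h}\Big)\chi_k(u).$$

Take $w=\varepsilon^{1/b_1}$ and standard exponential censoring. For small $c_0$ and large $L$, both models belong to the required class. Their targets differ by at least $c\varepsilon$ at $t_0$ and $x=0$, or at $t_0$ and $x=e_1$ in case (iv).

*The divergence.* Censoring cannot increase Kullback–Leibler divergence. So the divergence between the two sample laws satisfies

$$\mathrm{KL}\le Cnh\varepsilon^2\,\mathbb E\big(\chi_1(U)-\chi_2(V)\big)^2. \tag{4.1}$$

Every test between them has an error probability at least $\frac14e^{-\mathrm{KL}}$ [20, Theorem 2.2]. It therefore suffices to obtain $\mathrm{KL}\le\lambda$ with $\varepsilon\asymp\underline\varepsilon_n$.

In case (i), take $\Delta=w^2$. Then (4.1) is at most $Cnh\varepsilon^2w^5=Cn\varepsilon^{1/\nu(5)}$. In case (ii), take $\Delta=(w\log(1/w))^{b_1^*}$. Then (4.1) is at most $Cn\varepsilon^{1/\nu(s_*)}(\log n)^{2b_1^*}$. In both cases, let $\varepsilon$ be a small multiple of $\underline\varepsilon_n$, rounded so that $1/w$ is an integer.

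In case (iii), take $\Delta=1/n$ and $1/w=\lceil\log^3n\rceil$. In case (iv), take $\varepsilon$ fixed; the divergence is zero. In case (v), take $X$ uniform on the ball of radius $3$ in $\mathcal E$, let $\chi_1$ be a smooth bump of width $w$ at $0$, and let $\chi_2=0$. Then $\mathrm{KL}\le Cnhw\varepsilon^2$.

*The mode.* If $b_2\ge2$ and $c_0$ is small, then $-C\le\partial_t^2g_k\le-c$ on $[0,\tau]$, which gives (H5) with $j=2$. At the chosen $x$, model 2 has mode $t_0$. Model 1 has a derivative of modulus $c\varepsilon/h$ at $t_0$. The modes therefore differ by at least $c\varepsilon^{1-1/b_2}$. □

**Remark 4.1.** The two models have the same design and censoring laws, so knowing these laws would not help. One can also mix into the design an arbitrarily small amount of the uniform law on the unit ball of $\mathcal E$. The evaluation point then lies in the support, and (4.1) changes arbitrarily little.

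## 5. Proofs of technical lemmas

In the first three proofs, $C$ and $1/c$ are bounded by powers of $L$ with exponents depending only on $b$.

We use the standard interpolation inequality on a unit interval or square: if $|F|\le CA$ and $[F]_b\le CA$, then $\|F\|_b\le CA$. It has two consequences.

**(F1)** If $\sup|F|=A$ on the unit interval, then $|F|\ge A/2$ on a subinterval of length $c$.

**(F2)** On a box of side $\rho$, the function $F$ is within $CA\rho^{\bar b}$ of its first-order Taylor polynomial, whose gradient is at most $CA$. If $b\le1$, the polynomial is replaced by a constant.

In cases (i) and (ii) of Proposition 2.1, let $\rho$ be the largest reciprocal of an integer such that

$$\Delta:=\rho^{\bar b}\le c_*(w\rho)^{1-a}. \tag{5.1}$$

The small constant $c_*$ is chosen last, and the constants in (5.3)–(5.5) do not depend on it. Once $c_*$ is fixed, $\Delta\asymp w^{b^*}$ in case (i), while $\rho$ and $\Delta$ are constants in case (ii). With $c$ small enough, the assumption on $\gamma$ gives

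$$\gamma\le\tfrac12c_1(w\rho)^{1+a}\min(1,\Delta/\rho). \tag{5.2}$$

**Proof of Lemma 2.1:** Let $I\subset[-1,1]$ be an interval of length $w$ containing $u_0$. Put $y=\langle x,e\rangle$, where $e=(\theta'-\theta)/\alpha$, or $y=0$ if $\alpha=0$. Then $|y|\le L$ on the support, and

$$D=D_0(u)-\{\psi(u+\alpha y)-\psi(u)\},\qquad D_0=\varphi-\psi .$$

Let $A_0=\sup_I|D_0|$, and let $B$ be the supremum of the modulus of the term in braces over $I\times[-L,L]$. Then $A_0+B\ge\varepsilon$.

If $A_0\ge4B$, apply (F1) to $D_0$ after rescaling $I$. On a subinterval of length $cw$ we get $|D|\ge A_0/4\ge\varepsilon/5$ for all $|y|\le L$. Then (M2) gives (2.1).

Suppose now that $A_0<4B$, so that $B>\varepsilon/5$. If $b\le1$, then $B\le L(Lc_1w)^b$, which is impossible for small $c_1$. Hence $b>1$.

Let $I^*$ be the $L\alpha$-neighbourhood of $I$, and put $p=\sup_{I^*}|\psi'|$ and $A=\alpha p$. Then $A\ge B/L\ge\varepsilon/(5L)$. If $5Lc_1\le1$, this gives $p\ge w^{b-1}$. Apply (F1) to $\psi'$, with smoothness $b-1$. It gives a subinterval of $I^*$ of length $c_2w$ on which $|\psi'|\ge p/2$, where $c_2$ does not depend on $c_1$. Let $I'$ be its middle third, and require $Lc_1\le c_2/3$. Then $I'\subset I$, and

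$$|\partial_yD|\ge A/2\qquad\text{on }I'\times[-L,L].$$

In the coordinates $(u/w,y)$ on $I\times[-L,L]$, we have $|D|\le5LA$ and $[D]_b\le Cw^b\le CA$. So the gradient is at most $CA$, and (F2) applies.

Let $Q\subset I'$ be an interval of length $w\rho$. By the two derivative bounds, the points with $u\in Q$, $|y|\le L$ and $|D|\le A\Delta$ have their $y$-coordinates in one interval of length $C\rho$. By (F2), they lie in

$$\Pi=\{u\in Q,\ |l|\le CA\Delta\},$$

where $l$ is affine and $|\partial_yl|\ge A/2$. Since $|\langle\theta,e\rangle|=\alpha/2\le1/\sqrt2$, the set $\Pi$ has width at most $C\Delta$ and area at most $Cw\rho\Delta$. By (M3), (5.2) and (5.1),

$$\mu(u\in Q,\ |D|\le A\Delta)\le C\Delta(w\rho)^a\le Cc_*w\rho. \tag{5.3}$$

For small $c_*$, this is at most half of the lower bound $w\rho/L$ for $\mu(u\in Q)$. Summing over disjoint intervals $Q\subset I'$ gives $\mu(|D|>A\Delta)\ge cw$. □

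**Proof of Lemma 2.2:** Put $w_1=c_1w$. The sine of the angle between $\theta$ and $\theta'$ is at least $\alpha/\sqrt2$. Hence

$$\|p\theta+q\theta'\|\ge\frac{\alpha}{\sqrt2}\max(|p|,|q|),\qquad dx\le\frac{\sqrt2}{\alpha}\,du\,dv. \tag{5.4}$$

*Columns.* Divide $I$ into equal intervals $Q$ of length between $w_1\rho/2$ and $w_1\rho$. Each lies in a subinterval of $I$ of length $w_1$, on which $\varphi$ has oscillation at most $A$. By (F2), on $Q$ the function $\varphi$ is within $CA\Delta$ of an affine function $l_Q$. The oscillation $\sigma_Q$ of $l_Q$ on $Q$ is at most $CA\rho$.

*Rows.* Fix $z_0\in\varphi(I)$. Consider a point of the support with $u\in I$ and $|D|\le A\Delta$. Its coordinate $v$ lies in the $L\alpha$-neighbourhood of $I$, and $|\psi(v)-z_0|\le2A$.

Cover this neighbourhood by at most $C\alpha/w$ intervals of length $w_1$. On each, $\psi$ is within $CA$ of a polynomial of degree less than $b$. The preimage of an open interval under such a polynomial has a bounded number of components. So the relevant values of $v$ are covered by at most $C\alpha/w$ intervals $J$, each of length at most $w_1$, on which $|\psi-z_0|\le CA$.

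Divide each $J$ into $1/\rho$ equal intervals $R$. Their total number is $N\le C\alpha/(w\rho)$. Rescaling $J$ and using (F2), we see that on $R$ the function $\psi$ is within $CA\Delta$ of an affine function $l_R$ with oscillation $\sigma_R\le CA\rho$. Fix $z_R\in\psi(R)$.

*One cell.* Put $\sigma=\max(\sigma_Q,\sigma_R,A\Delta)$. The set $\{u\in Q,\ v\in R,\ |D|\le A\Delta\}$ is contained in

$$\Pi=\{u\in Q,\ v\in R,\ |l_Q(u)-l_R(v)|\le CA\Delta\}.$$

The slopes of $l_Q$ and $l_R$ have moduli at least $\sigma_Q/(w\rho)$ and $\sigma_R/(w\rho)$. So (5.4) gives

$$\operatorname{width}\Pi\le C\,\frac{w\rho}{\alpha}\,\frac{A\Delta}{\sigma},\qquad \operatorname{area}\Pi\le C\,\frac{(w\rho)^2}{\alpha}\,\frac{A\Delta}{\sigma}.$$

When $\sigma=A\Delta$, these bounds follow from $u\in Q$ and $v\in R$ alone. Since $\sigma\le CA\max(\rho,\Delta)$, the term $\gamma$ in (M3) is absorbed by (5.2). Therefore

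$$\mu(\Pi)\le C\,\frac{(w\rho)^{1+a}}{\alpha}\,\frac{A\Delta}{\sigma}. \tag{5.5}$$

Moreover, if the cell contains a point with $|D|\le A\Delta$, then $|z-z_R|\le C\sigma$ for all $z\in\varphi(Q)$.

*Averaging over levels.* Put $\bar\sigma_R=\max(\sigma_R,A\Delta)$ and

$$\Psi(z)=\sum_R\frac{\mathbf 1\{|z-z_R|\le C\bar\sigma_R\}}{\bar\sigma_R}+\sup_{r>0}\frac{\#\{R:|z-z_R|\le Cr\}}{r}.$$

Sum (5.5) over the rows, separating those with $\sigma=\bar\sigma_R$ from those with $\sigma=\sigma_Q$. For every $z\in\varphi(Q)$ we obtain

$$\mu(u\in Q,\ |D|\le A\Delta)\le C\,\frac{(w\rho)^{1+a}A\Delta}{\alpha}\,\Psi(z).$$

The first term of $\Psi$ has integral at most $CN$. The second is a multiple of the Hardy–Littlewood maximal function of a measure of mass $N$. Markov's inequality and the weak maximal inequality give $|\{\Psi>y\}|\le CN/y$ for all $y>0$. So $\Psi\le CN/A$ on a subset of $\varphi(I)$ of measure at least $A/2$.

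Call $Q$ good if $\varphi(Q)$ meets this subset. Since $N\le C\alpha/(w\rho)$, every good column satisfies (5.3). For small $c_*$, it follows from (M2) that $\mu(u\in Q,\ |D|>A\Delta)\ge cw\rho$.

Each $\varphi(Q)$ has length at most $CA\max(\rho,\Delta)$, so there are at least $c/\max(\rho,\Delta)$ good columns. In case (i), $\Delta\le\rho$. In case (ii), both are constants. In either case $\mu(|D|>A\Delta)\ge cw$. □

**Proof of Lemma 2.3:** Suppose that $\mu(|D|\ge\eta)<\eta/(2L)$. Work in the coordinates $(u,v)$. Put $r_k=2^{-k}|I|$, and let $k_1$ be the largest integer with $r_{k_1}\ge\eta$. Take nested grids of squares of side $r_k$, aligned with $I$. Write $S_k(x)$ for the square of generation $k$ containing $x$.

By (5.4) and (M3), a strip of width $2\eta$ in these coordinates has mass at most $C\eta/\alpha$. A point at distance $r$ from $x$ belongs to a proportion at least $c\eta/\max(r,\eta)$ of the strips of this width centred at $x$. Averaging over directions gives

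$$\sum_{k=0}^{k_1}\frac{\mu(S_k(x))}{r_k}\le C\int\frac{d\mu(x')}{\max(|x-x'|,\eta)}\le\frac C\alpha. \tag{5.6}$$

Let $\Lambda$ be the image under $\psi$ of Lebesgue measure on the $7L\alpha$-neighbourhood of $I$. Its mass is at most $C\alpha$. By the weak maximal inequality, there is a subset of $\varphi(I)$ of measure at least $A/2$ on which

$$\Lambda([z-r,z+r])\le Cr\alpha/A\qquad\text{for all }r>0.$$

Call a dyadic subinterval $Q$ of $I$ good if $\varphi(Q)$ contains such a $z$. Let $m_k$ be the total length of the good intervals of generation $k$. The parent of a good interval is good, so $m_k$ is nonincreasing. Since $\varphi$ is Lipschitz, $c\varepsilon\le m_k\le2$.

Let $Q$ be good, of generation $k\le k_1$. The set $\{u\in Q,\ |D|<\eta\}$ has mass at least $r_k/(2L)$. On every row of the grid that carries part of this mass, $|\psi-z|\le Cr_k$. So there are at most $C\alpha/\varepsilon$ such rows. By the Cauchy–Schwarz inequality, the squares $S$ of generation $k$ above $Q$ satisfy

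$$\sum_S\mu(S)^2/r_k\ge c\,r_k\,\varepsilon/\alpha .$$

Integrate (5.6) over the good columns of generation $k$, whose total mass is at most $Cm_k$. We obtain

$$\sum_{i=k}^{k_1}m_i\le Cm_k/\varepsilon .$$

So $m_k$ is halved at least once in every $C/\varepsilon$ generations up to $k_1$. Hence $k_1\le C\varepsilon^{-1}\log(1/\var)$ with $\varepsilon$ as the argument of the reciprocal, that is, $k_1\le C\varepsilon^{-1}|\log\varepsilon|$. On the other hand, $2^{k_1}\ge c\varepsilon/\eta$. This is a contradiction when $\eta=\varepsilon^{C'/\varepsilon}$ with $C'$ large. □

**Proof of Lemma 3.1:** Intersections of at most three planar strips form a Vapnik–Chervonenkis class of bounded dimension. We use the relative deviation inequality [6, Theorem 5.1] and a union bound over the at most $d_n^2$ planes. With probability at least $1-Cn^{-2}$, every such set in every plane satisfies

$$\tfrac12\mathbb P(\Pi)-C\ell_n/n\le\mathbb P_n(\Pi)\le2\mathbb P(\Pi)+C\ell_n/n .$$

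Together with (H1) and (D1) or (D2), this gives (M1) and (M3) for large $C_0$ and $n$. Condition (M2) holds by the definition of $\widehat\Theta$. Finally, for every interval $I\subset[-1,1]$,

$$\mathbb P(\langle X,\theta_*\rangle\in I)\ge(|I|-2L/n)/L .$$

So $\theta_*\in\widehat\Theta$ when $C_0$ is large. □

**Proof of Lemma 3.2:** Define $\widetilde Z_i(t)$ like $Z_i(t)$, with $\bar G$ in place of $\bar G_n$. Given the curves, these variables are independent, with means $g_h(t,\langle X_i,\theta_0\rangle)$. They are bounded by $C/h$, their conditional second moments are at most $C/h$, and their conditional first absolute moments are at most $C$.

For $\kappa\in\mathcal B$, both $\sum_i\kappa_i^2$ and $\max_i|\kappa_i|$ are at most $1/(n\pi)$. Apply Bernstein's inequality conditionally, with a union bound over $\mathcal T_n\times\mathcal K$. With probability at least $1-Cn^{-2}$,

$$\Big|\sum_i\kappa_i\{\widetilde Z_i(t)-g_h(t,\langle X_i,\theta_0\rangle)\}\Big|\le C\sqrt{\frac{\ell_n}{n\pi h}},\qquad \sum_i|\kappa_i\widetilde Z_i(t)|\le C .$$

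The inequality of Bitouzé *et al.* [4], with the roles of lifetime and censoring time exchanged, states that

$$\mathbb P\Big(\sqrt n\,\sup_t\ \mathbb P(T>t)\,|\bar G_n(t)-\bar G(t)|>y\Big)\le2.5\,e^{-2y^2+Cy}$$

for an absolute constant $C$. By (H3), it follows that $\sup_{t\le\tau}|\bar G(t)/\bar G_n(t)-1|\le C\sqrt{\log n/n}$ with probability at least $1-Cn^{-2}$.

So replacing $\widetilde Z_i$ by $Z_i$ costs at most $C\sqrt{\log n/n}$. Replacing $\theta_0$ by $\theta_*$ costs at most $Cn^{-\min(b_1,1)}\le Cn^{-1/2}$. □

**Proof of Lemma 4.1:** For $b\ge2$, take $\zeta(s)=s^2$.

Let $1\le b<2$. Take a smooth function $\Phi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $k_1=\lceil\log_2(1/\Delta)\rceil+2$ and

$$\zeta(s)=\vartheta\sum_{k=0}^{k_1}2^{-kb}\sum_{m=0}^{2^k}\xi_{km}\Phi(2^ks-m),$$

where the $\xi_{km}$ are independent and uniform on $[-1,1]$. Take $\vartheta=c$ if $b>1$, and $\vartheta=c/k_1$ if $b=1$. For $i=0,1,2$, the $i$-th derivative of level $k$ is at most $C\vartheta2^{k(i-b)}$. Summing over the levels gives $\|\zeta\|_b\le1$ for every outcome, if $c$ is small.

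Fix an affine $l$, and let $W=|\{s:|\zeta(s)-l(s)|\le2\Delta\}|$. Take $0=s_0<s_1<\dots<s_q\le1$ and put $t_i=s_i-s_{i-1}$. If $t_i\ge\Delta$, choose $k$ with $t_i/4<2^{-k}\le t_i/2$, and $m$ with $|2^ks_i-m|\le1/2$. The corresponding bump equals one at $s_i$ and vanishes at $s_1,\dots,s_{i-1}$. Given all the other coefficients, the event $|\zeta(s_i)-l(s_i)|\le2\Delta$ has probability at most $C\Delta/(\vartheta t_i^b)$.

Apply this for $i=q,q-1,\dots,1$ and integrate over the ordered points. We get

$$\mathbb EW^q\le q!\,\Sigma^q,\qquad \Sigma=\Delta+\int_\Delta^1\min\Big(1,\frac{C\Delta}{\vartheta t^b}\Big)dt .$$

Hence $\mathbb Ee^{W/(2\Sigma)}\le2$. Here $\Sigma\le C\Delta^{1/b}$ if $b>1$, and $\Sigma\le C\Delta\log^2(1/\Delta)$ if $b=1$.

Only affine functions with bounded coefficients matter, and these have a uniform $\Delta$-net of size $C\Delta^{-2}$. By a union bound, some outcome has $W\le C\Sigma\log(1/\Delta)$ for every member of the net. This outcome proves the lemma. □

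**Proof of Lemma 4.2:** With $\zeta$ from Lemma 4.1, put $\Gamma(s)=20s-10+\zeta(s)$. Then $18\le\Gamma'\le22$, $\Gamma(0)\le-9$ and $\Gamma(1)\ge9$.

Let $\mu_0$ be the uniform law on $[-4,4]^2\setminus\{|u|<w\}$. Let $\mu_1$ be the law of

$$\big(w\{\Gamma(S)+\Delta\xi\},\ \ 5+w(K+S)\big),$$

where $S$, $\xi$ and $K$ are independent and uniform on $[0,1]$, $[-1,1]$ and $\{0,\dots,1/w-1\}$. Thus $\mu_1$ lives on $1/w$ thin arcs. Give $(U,V)$ the law $(1-w)\mu_0+w\mu_1$. The claims on the norm and on the disc of radius $1/2$ are immediate.

*The functions.* Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Put $\chi_1(u)=\chi(u/w)$ and

$$\chi_2(5+w(k+s))=\chi(\Gamma(s)),\qquad 0\le s\le1,\quad k=0,\dots,1/w-1,$$

with $\chi_2=0$ elsewhere. The function $\chi\circ\Gamma$ vanishes near $0$ and $1$, so the Hölder bounds hold. On the support of $\mu_0$, both functions vanish. On the support of $\mu_1$, we have $|\chi_1(u)-\chi_2(v)|\le C\Delta$. This gives the bound on the second moment.

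*Upper bounds on projections.* Those of $\mu_0$ are bounded, and $v$ is uniform under $\mu_1$. For $m\in\mathbb R$, let

$$p_m(z)=\frac1{2\Delta}\,|\{s\in[0,1]:|\Gamma(s)-ms-z|\le\Delta\}| .$$

Under $w\mu_1$, the density of $(u-mv)/\sqrt{1+m^2}$ at the value corresponding to the line $u=z+mv$ is

$$w\sqrt{1+m^2}\ \sum_{k=0}^{1/w-1}p_m(z_k),\qquad z_k=\frac{z+5m}{w}+mk. \tag{5.7}$$

If $|m|\le10$, then $p_m\le1/8$. If $|m|>10$, only a bounded number of terms are nonzero, because $p_m$ is supported in an interval of length $24+|m|$. For $10<|m|\le30$, Lemma 4.1 gives $p_m\le CN_b(\Delta)\le C/w$. For $|m|>30$, we have $p_m\le4/|m|$. In every case, (5.7) is at most $C$.

*Lower bounds on projections.* A line meeting the disc of radius $2$ contains a segment of length $6$ inside $[-4,4]^2$. If a length of at least $1$ lies outside $\{|u|<w\}$, then $\mu_0$ supplies the lower bound.

Otherwise a length of at least $5$ lies in $\{|u|<w\}$. The line is then $u=z+mv$ with $|m|\le w/2$, and it satisfies $|u|\le6w$ for $5\le v\le6$. Hence $|z_k|\le6$ for all $k$. The function $\Gamma(s)-ms$ crosses $[-7,7]$ with slope at most $23$, so $p_m(z_k)\ge1/23$. Therefore (5.7) is at least $1/23$. □

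**Proof of Lemma 4.3:** Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set with ratio $q=2^{-1/b}$. Let $\chi_1$ be its Cantor function, extended by constants; it is $b$-Hölder. Fix $\beta\in(b,1)$. On $[-1,1]$, put

$$\varrho(u)=\operatorname{dist}(u,\mathcal C),\qquad\Omega(u)=5+\int_{-1}^u\varrho(s)^{\beta-1}ds .$$

An interval of length $r$ meets at most two gaps of $\mathcal C$ longer than $r$, and each contributes at most $Cr^\beta$ to the integral. Among the shorter gaps, it meets at most $C(r/q^k)^b$ of generation $k$, and each contributes at most $Cq^{k\beta}$. Summing shows that $\Omega$ is $\beta$-Hölder.

Call $u,u'\notin\mathcal C$ *separated* if $r=|u-u'|\ge\frac12\max(\varrho(u),\varrho(u'))$. Between separated points we have $\varrho\le3r$, so

$$r^\beta/3\le|\Omega(u)-\Omega(u')|\le Cr^\beta. \tag{5.8}$$

Let $\mu_1$ be the law of

$$\big(U_1,\ \Omega(U_1)+\xi\varrho(U_1)^\beta/24\big),$$

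where $U_1$ and $\xi$ are independent and uniform on $[-1,1]$. Give $(U,V)$ the equal mixture of $\mu_1$ and the uniform law on $[-1,0]\times[-1,1]$.

Put $\chi_2=\chi_1\circ\Omega^{-1}$, extended by constants. It is $b$-Hölder, since $\Omega'\ge1$. The distance from $\Omega(u)$ to $\Omega(\mathcal C)$ is at least $\varrho(u)^\beta$, and $\chi_1$ is constant on each gap. Hence $\chi_1(U)=\chi_2(V)$ almost surely. The only remaining claim that is not immediate is the bound on the projections of $\mu_1$.

Under $\mu_1$, the coordinate $u$ is uniform. The density of $v-mu$ at $z$ is

$$6\int_{\mathcal A}\varrho(u)^{-\beta}du,\qquad \mathcal A=\{u\in[-1,1]\setminus\mathcal C:\ |\Omega(u)-mu-z|\le\varrho(u)^\beta/24\}.$$

We must bound it by $C\min(1,1/|m|)$.

If $u,u'\in\mathcal A$ are separated, then $|m|r$ is within $r^\beta/6$ of $|\Omega(u)-\Omega(u')|$. By (5.8), $m\ne0$ and $r\asymp|m|^{-1/(1-\beta)}$. So a family of pairwise separated points of $\mathcal A$ has bounded cardinality.

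Take a maximal such family $(u_i)$, and put $\varrho_i=\varrho(u_i)\le1$. Then $\mathcal A$ is covered by the intervals

$$J_i=\{u:\ |u-u_i|<\varrho_i,\ \varrho(u)>\varrho_i/2\}.$$

On $J_i$ we have $\varrho\asymp\varrho_i$ and $\Omega'\le2\varrho_i^{\beta-1}$.

If $|m|\le4\varrho_i^{\beta-1}$, then $J_i$ contributes at most $C\varrho_i^{1-\beta}\le C\min(1,1/|m|)$. Otherwise $|m|>4$, and $\Omega(u)-mu$ is monotone on $J_i$ with slope of modulus at least $|m|/2$. Then $|\mathcal A\cap J_i|\le C\varrho_i^\beta/|m|$, and the contribution is at most $C/|m|$. Summing over the boundedly many $i$ completes the proof. □
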